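# Reflection-Projection Method for Convex Feasibility Problems without Obtuseness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke and Kruk proved that, for a consistent convex feasibility problem in Euclidean space, cyclic projections still converge when the projection onto one obtuse cone is replaced by a reflection. We show that any finite number of closed convex constraints, cones or not, may be reflected, provided that the intersection of the reflected sets lies in no closed hyperplane. For consistent problems, the iterates then converge weakly to a solution in Hilbert space under intermittent control. In Euclidean space, it suffices that each constraint be used infinitely often. The hyperplane condition is sharp for one reflected set and, in Euclidean space, for two sets and for polyhedra. Under intermittent control and bounded linear regularity, convergence is linear if the reflected sets have a common interior point.

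We also analyze the original cyclic method with one reflector for arbitrary nonempty closed convex sets in Hilbert space. Either the norms of the iterates tend to infinity, or the even and the odd iterates converge weakly. In the consistent case, the projections of the iterates onto the reflected set always converge weakly to a solution. For two sets whose gap is attained, the averages of consecutive iterates converge weakly to a point realizing the gap, which answers a question of Bauschke and Kruk.

**Key Words.** Convex feasibility problems, Fejér monotonicity, inconsistent constraints, projection methods, reflectors.

## 1. Introduction

Our setting is a real Hilbert space $\mathbb X$, called Euclidean if its dimension is finite. We are given nonempty closed convex sets $K_1,\dots,K_M$ and $C_1,\dots,C_N$, called the constraints, where $M\ge1$ and $N\ge0$. For such a set $S$, we write $P_S$ for the projector and $R_S:=2P_S-I$ for the reflector, and we abbreviate $P_i:=P_{C_i}$. Put

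$$K:=K_1\cap\dots\cap K_M,\qquad C:=K\cap C_1\cap\dots\cap C_N .$$

We seek a point in $C$ by reflecting in the sets $K_j$ and projecting onto the sets $C_i$.

For $M=1$, this is the method of reflection-projection of Bauschke and Kruk (Ref. 1),

$$x_{k+1}:=Tx_k,\qquad T:=P_N\cdots P_1R_K. \tag{1}$$

Their main result (Ref. 1, Theorem 3.1) says that $(x_k)$ converges to a point in $C$ if $\mathbb X$ is Euclidean, $C\ne\emptyset$, and $K$ is an obtuse cone, i.e., a closed convex cone containing its positive polar cone. Obtuseness ensures that every reflected point lies in $K$, and their proof rests on this. They also show by example that reflecting in two obtuse cones can destroy convergence.

The closest later work known to us is by Dao and Phan (Ref. 2), who prove linear convergence of cyclic relaxed projections in Euclidean space under regularity assumptions. They allow at most one reflection, and this reflection must still land in its set: the set is injectable in their local result and a translate of an obtuse cone in their global one (Ref. 2, Theorem 5.7 and Corollary 5.12). Cegielski, Reich, and Zalas (Ref. 3) treat two general convex sets with relaxation parameters that may reach or exceed 2, but they then average the product with the identity, so that (1) is not covered. It is also classical that reflections are harmless when $C$ itself has interior points (Refs. 4, 5). That assumption excludes every proper affine constraint, and hence the applications in Ref. 1.

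We show that it does not matter whether a reflection lands in its set. Call $K$ *nonflat* if it lies in no closed hyperplane. Our results are as follows.

(a) If $C\neq\emptyset$ and $K$ is nonflat, then all of $K_1,\dots,K_M$ may be reflected. The iterates converge weakly to a solution under intermittent control, and in Euclidean space they converge under unrestricted control (Theorem 3.1). No constraint qualification linking $K$ to the sets $C_i$ is needed.

(b) Whenever a nonempty $K$ lies in a closed hyperplane, cyclic reflections fail from some starting point, provided that $M=1$, or that $\mathbb X$ is Euclidean and either $M=2$ or all $K_j$ are polyhedral (Proposition 3.1).

(c) If $C\ne\emptyset$, $\operatorname{int}K\ne\emptyset$, and the control is intermittent, then the best residual after $n$ steps is $O(n^{-1/2})$. Under bounded linear regularity, convergence is linear (Theorem 4.1). This removes from the global result of Ref. 2 both obtuseness and the restriction to one reflector.

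(d) For iteration (1) with arbitrary constraints, either $\|x_k\|\to\infty$ or both $(x_{2k})$ and $(x_{2k+1})$ converge weakly (Theorem 5.1). If $C\ne\emptyset$, then $(P_Kx_k)$ converges weakly to a solution, even when $K$ lies in a hyperplane (Corollary 5.1).

Section 2 collects the tools. Section 3 contains the main theorem, and Section 4 gives rates. Section 5 treats one arbitrary reflector. Section 6 specializes to two possibly disjoint sets and settles the question in Ref. 1, Remark 7.2. Conclusions are drawn in Section 7.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $B(z,r)$ for a closed ball, and $\operatorname{Fix}$ for the set of fixed points.

### 2.1. Projectors and Reflectors

**Fact 2.1.** Let $S$ be nonempty, closed, and convex. Then $P_Sx$ is the unique point of $S$ with $\langle z-P_Sx,x-P_Sx\rangle\le0$ for all $z\in S$. Moreover,

$$\|P_Sx-P_Sy\|^2+\|(I-P_S)x-(I-P_S)y\|^2\le\|x-y\|^2\qquad(x,y\in\mathbb X),$$

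and $R_S$ is nonexpansive. If $S$ is a cone, then $\|R_Sx\|=\|x\|$.

**Proof.** See Ref. 6, Chapters 3, 4, and 6. □

**Lemma 2.1.** Let $S$ be nonempty, closed, and convex. Let $y\in\mathbb X$, $z\in S$, $\lambda\in(0,2]$, and $s:=\lambda(P_Sy-y)$. Then

$$\|y-z\|^2-\|y+s-z\|^2=(2/\lambda-1)\|s\|^2+2\langle s,z-P_Sy\rangle, \tag{2}$$

and both terms on the right are nonnegative. If $B(z,r)\subseteq S$, then the second term is at least $2r\|s\|$.

**Proof.** The left side equals $2\langle s,z-y\rangle-\|s\|^2$, and $z-y=(z-P_Sy)+s/\lambda$. This gives (2). By Fact 2.1, $\langle s,z'-P_Sy\rangle\ge0$ for all $z'\in S$. Take $z'=z$ and, for the last assertion when $s\ne0$, take $z'=z-rs/\|s\|$. □

### 2.2. Nonflat Sets

**Definition 2.1.** A nonempty convex set $S$ is nonflat if $(S-S)^\perp=\{0\}$, i.e., if $S$ lies in no closed hyperplane. Equivalently, the span of $S-c$ is dense in $\mathbb X$ for every $c\in S$.

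**Example 2.1.** In Euclidean space, a convex set is nonflat if and only if it has nonempty interior. In Hilbert space, every obtuse cone $S$ is nonflat (compare Ref. 1, Remark 2.1). Indeed, a vector $u\perp S$ belongs to the positive polar cone, hence to $S$, so $u=0$. The nonnegative cone of $\ell^2$ is nonflat although its interior is empty.

### 2.3. Fejér Monotone Sequences and Nonexpansive Maps

**Fact 2.2.** Let $S$ be nonempty, closed, and convex. Let $(y_n)$ be Fejér monotone with respect to $S$, i.e., $\|y_{n+1}-c\|\le\|y_n-c\|$ for all $n$ and all $c\in S$. Then:

(i) $(y_n)$ is bounded, $(d(y_n,S))$ is nonincreasing, and $\|y_m-y_n\|\le2d(y_n,S)$ for $m\ge n$.

(ii) $(\langle y_n,c-c'\rangle)$ converges for all $c,c'\in S$.

(iii) If all weak cluster points of $(y_n)$ lie in $S$, then $(y_n)$ converges weakly to a point in $S$.

**Proof.** See Ref. 6, Chapter 5. For (ii), expand $\|y_n-c\|^2-\|y_n-c'\|^2$. □

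**Fact 2.3.** (Browder, Opial.) Let $U:\mathbb X\to\mathbb X$ be nonexpansive, and let $x\in\mathbb X$ satisfy $U^{k+1}x-U^kx\to0$. Then every weak cluster point of $(U^kx)$ lies in $\operatorname{Fix}U$. If $\operatorname{Fix}U\ne\emptyset$, then $(U^kx)$ converges weakly to a fixed point.

**Proof.** See Ref. 7, or Ref. 6, Chapters 4 and 5. □

## 3. Method of Reflection-Projection with Several Reflectors

Fix $\varepsilon\in(0,1]$ and $y_0\in\mathbb X$. At step $n$, select one of the $M+N$ constraints, call it $S_n$, and set

$$y_{n+1}:=y_n+s_n,\qquad s_n:=\lambda_n(P_{S_n}y_n-y_n). \tag{3}$$

We speak of a $K$-step or a $C$-step according to whether the selection is made from $K_1,\dots,K_M$ or from $C_1,\dots,C_N$. We require that

$$\lambda_n\in[\varepsilon,2]\ \text{ in a $K$-step},\qquad \lambda_n\in[\varepsilon,2-\varepsilon]\ \text{ in a $C$-step}. \tag{4}$$

The control $(S_n)$ is *unrestricted* if each constraint is selected infinitely often. It is *$\tau$-intermittent* if each constraint is selected in every block of $\tau$ consecutive steps. Iteration (1), with its intermediate points included, is the cyclic case with $M=1$ and parameters $2,1,\dots,1$.

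**Theorem 3.1.** Let $C\neq\emptyset$, let $K$ be nonflat, and let $(y_n)$ be generated by (3) and (4).

(i) If the control is $\tau$-intermittent for some $\tau$, then $(y_n)$ converges weakly to a point in $C$.

(ii) If $\mathbb X$ is Euclidean and the control is unrestricted, then $(y_n)$ converges to a point in $C$.

**Proof.** Step 1 serves both parts. Steps 2–5 prove (i), and the final step proves (ii).

*Step 1. The sequence $(y_n)$ is Fejér monotone with respect to $C$, and for every $m$,*

$$\sum_{C\text{-steps }n\ge m}\|s_n\|^2\le(2/\varepsilon)\,d^2(y_m,C). \tag{5}$$

Fejér monotonicity follows from Lemma 2.1. In a $C$-step, $2/\lambda_n-1\ge\varepsilon/2$. Summing (2) over $n\ge m$ with $z=P_Cy_m$ gives (5).

*Step 2. Fix $c\in C$. Then $\liminf_n\langle s_n,z-c\rangle\ge0$ for every $z\in K$.*

Along the $C$-steps, $s_n\to0$ by (5). For the $K$-steps, use the identity

$$2\langle s_n,z-c\rangle=\big[\|y_n-z\|^2-\|y_{n+1}-z\|^2\big]-\big[\|y_n-c\|^2-\|y_{n+1}-c\|^2\big].$$

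The first bracket is nonnegative because $z\in S_n$. The second tends to 0 by Step 1.

*Step 3. Every weak cluster point $a_0$ of $(y_n)$ belongs to a two-sided sequence $(a_l)_{l\in\mathbb Z}$ of weak cluster points which has weak limits $a_\pm$ as $l\to\pm\infty$, and*

$$\langle a_-,z-c\rangle\le\langle a_0,z-c\rangle\le\langle a_+,z-c\rangle\qquad(z\in K). \tag{6}$$

Let $y_{n_j}\rightharpoonup a_0$. Since $(y_n)$ is bounded, a diagonal argument allows us to assume that, for each $l\in\mathbb Z$, the sequence $(y_{n_j+l})_j$ has a weak limit $a_l$. The family $(a_l)$ is bounded. By Step 2, the function $l\mapsto\langle a_l,z-c\rangle$ is nondecreasing for each $z\in K$, so it has finite limits at $\pm\infty$. Because $K$ is nonflat, the vectors $z-c$ span a dense subspace. Hence $(a_l)$ has weak limits $a_\pm$, and (6) follows from monotonicity.

*Step 4. Both $a_-$ and $a_+$ lie in $C$.*

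Fix a constraint $S$ and $l\in\mathbb Z$. For each large $j$, the set $S$ is selected at some step $n_j+t$ with $l\le t<l+\tau$. Along a subsequence of the indices $j$, the value $t=t(l)$ is constant and $\lambda_{n_j+t}$ tends to some $\mu_l\in[\varepsilon,2]$. For these $j$,

$$y_{n_j+t}+(y_{n_j+t+1}-y_{n_j+t})/\lambda_{n_j+t}=P_Sy_{n_j+t}\in S .$$

Since $S$ is weakly closed,

$$a_{t(l)}+(a_{t(l)+1}-a_{t(l)})/\mu_l\in S.$$

As $l\to\pm\infty$, we have $t(l)\to\pm\infty$, while $1/\mu_l$ stays bounded. The displayed points therefore converge weakly to $a_\pm$. Thus $a_\pm\in S$, and $S$ was arbitrary.

*Step 5. The sequence $(y_n)$ converges weakly to a point in $C$.*

By Step 4 and Fact 2.2(ii), the whole sequence $(\langle y_n,a_+-a_-\rangle)$ converges. Hence $\langle a_l,a_+-a_-\rangle$ does not depend on $l$. Letting $l\to\pm\infty$ and subtracting gives $\|a_+-a_-\|^2=0$. Now (6) shows that $a_0-a_+\perp K-c$, so $a_0=a_+\in C$. Every weak cluster point thus lies in $C$, and Fact 2.2(iii) proves (i).

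*Final Step. Assertion (ii) holds.*

Since $\mathbb X$ is Euclidean, $K$ contains a ball $B(z,r)$ with $r>0$. The set $\Omega$ of cluster points of $(y_n)$ is nonempty and compact. Choose $a\in\Omega$ nearest to $z$, and let $y_{n_j}\to a$.

Suppose that $a\notin C$. Let $m_j$ be the first index $m\ge n_j$ with $a\notin S_m$; it exists because the control is unrestricted. By Lemma 2.1, $\|y_{m_j}-a\|\le\|y_{n_j}-a\|\to0$. Passing to a subsequence, we may assume that the same constraint $S$ is selected at all steps $m_j$ and that $\lambda_{m_j}\to\lambda\in[\varepsilon,2]$. Then

$$s_{m_j}\to s:=\lambda(P_Sa-a)\ne0,\qquad a+s\in\Omega .$$

By (5), these steps are $K$-steps, so $B(z,r)\subseteq S$. Lemma 2.1 gives $\|a+s-z\|^2\le\|a-z\|^2-2r\|s\|$, contrary to the choice of $a$.

Therefore $a\in C$. The sequence $(\|y_n-a\|)$ is then nonincreasing and has a null subsequence, so $y_n\to a$. □

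**Remark 3.1.**

(i) By Example 2.1, Theorem 3.1 contains Ref. 1, Theorem 3.1. It also contains the Hilbert space version in Ref. 1, Remark 3.1(ii), without the weak continuity assumed there. The two quadrants in the counterexample of Ref. 1, Remark 3.1(iii) meet in a ray, so that example violates our hypothesis.

(ii) The use of the affine hull to single out the limit of a Fejér monotone sequence goes back to Motzkin and Schoenberg (Ref. 4). Here $(y_n)$ need not be Fejér monotone with respect to $K$. Moreover, (5) controls only the squares of the perturbations, so the quasi-Fejér theory of Ref. 8 does not apply directly. Steps 3–5 deal with this difficulty. The choice of the indices $m_j$ in the final step is a standard device for unrestricted products; see Ref. 9.

(iii) Weak convergence cannot be replaced by norm convergence in part (i). Take $K=\mathbb X$ together with the two sets of Hundal's counterexample for alternating projections (Ref. 10).

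**Example 3.1.** Doubly Nonnegative Matrices. In the space of symmetric matrices of a given size, let $K_1$ be the positive semidefinite cone, let $K_2$ be the cone of entrywise nonnegative matrices, and let $L$ be an affine subspace. The sum of the identity and the all-ones matrix is interior to both cones. Hence the iterates of $P_LR_{K_2}R_{K_1}$ converge to a point of $K_1\cap K_2\cap L$ whenever such a point exists, even if $L$ meets $K_1\cap K_2$ only on its boundary.

The next result shows that, for three classes of reflected sets, no weaker hypothesis on those sets will do. The flat case for halfspaces and for a single convex set was already studied in Ref. 4.

**Proposition 3.1.** Let $K$ be nonempty and contained in a closed hyperplane. Assume one of the following:

(i) $M=1$.

(ii) $\mathbb X$ is Euclidean and every $K_j$ is polyhedral.

(iii) $\mathbb X$ is Euclidean and $M=2$.

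Then, for some $y_0$, the sequence of cyclic reflections in $K_1,\dots,K_M$ has no weak cluster point in $K$.

**Proof.** (i) Take $c\in K$ and $0\ne u\perp K-K$. Then $R_K$ interchanges $c+u$ and $c-u$, and neither point lies in $K$.

(ii) Translate so that $0$ lies in the relative interior $\operatorname{ri}K$. There are $\delta>0$ and closed convex cones $Q_j$ with

$$K_j\cap B(0,\delta)=Q_j\cap B(0,\delta)\qquad(1\le j\le M). \tag{7}$$

Both $P_{K_j}$ and $P_{Q_j}$ map $B(0,\delta)$ into itself, so they agree on this ball. Choose $y_0\perp K$ with $\|y_0\|=\delta$. By Fact 2.1, $\|y_n\|=\delta$ for all $n$. Fejér monotonicity with respect to $K$ then gives $\langle y_n,z\rangle\ge\langle y_0,z\rangle=0$ for all $z\in K$. Since $0\in\operatorname{ri}K$, this forces $y_n\perp K$. Every cluster point therefore has norm $\delta$ and is orthogonal to $K$, so it is not in $K$.

(iii) Suppose first that $\operatorname{ri}K_1\cap\operatorname{ri}K_2\neq\emptyset$. This set then equals $\operatorname{ri}K$ (Ref. 11, Theorem 6.5). After a translation it contains $0$, and (7) holds with $Q_j=\operatorname{span}K_j$. The argument for (ii) applies.

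Otherwise, there is $u\ne0$ with $\sup\langle u,K_1\rangle\le\inf\langle u,K_2\rangle$ (Ref. 11, Theorem 11.3). For $c\in K$, we obtain $R_{K_1}(c+u)=c-u$ and $R_{K_2}(c-u)=c+u$, while $c+u\notin K_1$ and $c-u\notin K_2$. □

**Remark 3.2.** Proposition 3.1 does not extend to three general sets. Let $K_j=B(\omega_j,1)\subseteq\mathbb R^2$, where $\omega_1,\omega_2,\omega_3$ are unit vectors with sum zero. Then $K=\{0\}$. By (2), $R_{K_j}$ preserves the norm of a point outside $K_j$ only if that point is $-t\omega_j$ with $t>0$. The image $t\omega_j$ loses norm under either of the other two reflectors. Thus two sweeps strictly decrease the norm of every nonzero point, and by compactness cyclic reflections converge to $0$.

## 4. Rate of Convergence

Let $\rho(x)$ be the largest of the distances from $x$ to the $M+N$ constraints. The constraints are *boundedly linearly regular* (Ref. 5) if $C\neq\emptyset$ and, on each bounded set, $d(\cdot,C)\le\kappa\rho$ for some $\kappa>0$.

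**Theorem 4.1.** Let $C\ne\emptyset$ and $B(z,r)\subseteq K$, where $r>0$. Let $(y_n)$ be generated by (3) and (4) with $\tau$-intermittent control. Put

$$d_n:=d(y_n,C),\qquad D:=d_0+\|P_Cy_0-z\|,\qquad\gamma:=1+D/r .$$

(i) For all integers $m\ge0$ and $h\ge1$,

$$\min_{0\le l<h}\rho(y_{m+l\tau})\le4\gamma\sqrt{\tau/(h\varepsilon^3)}\;d_m .$$

(ii) Suppose in addition that $d(\cdot,C)\le\kappa\rho$ on $B(P_Cy_0,d_0)$, where $\kappa>0$. Then $(y_n)$ converges in norm to some $\bar c\in C$, and

$$\|y_n-\bar c\|\le2^{1-\lfloor n/\nu\rfloor}d_0,\qquad\text{where }\ \nu:=\tau\lceil64\kappa^2\gamma^2\tau/\varepsilon^3\rceil .$$

**Proof.** (i) All iterates lie in $B(P_Cy_0,d_0)$, so $\varphi_n:=\|y_n-z\|\le D$. In a $K$-step, Lemma 2.1 gives $2r\|s_n\|\le\varphi_n^2-\varphi_{n+1}^2$, and hence

$$r\|s_n\|\le D(\varphi_n-\varphi_{n+1}).$$

In a $C$-step, $\varphi_{n+1}-\varphi_n\le\|s_n\|$.

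Fix $t\ge1$. Let $L_K$ and $L_C$ be the sums of $\|s_n\|$ over the $K$-steps and the $C$-steps, respectively, with $m\le n<m+t$. Telescoping and Fact 2.2(i) give

$$rL_K\le D(\varphi_m-\varphi_{m+t}+L_C)\le D(2d_m+L_C).$$

By (5) and the Cauchy–Schwarz inequality, $L_C\le\sqrt{2t/\varepsilon}\,d_m$. Therefore

$$\sum_{n=m}^{m+t-1}\|s_n\|\le2(D/r)d_m+\gamma L_C\le4\gamma\sqrt{t/\varepsilon}\;d_m. \tag{8}$$

Given $n$, each constraint $S$ is selected at some step $n'$ with $n\le n'<n+\tau$, and $d(y_n,S)\le\|y_n-y_{n'}\|+\|s_{n'}\|/\lambda_{n'}$. Thus

$$\rho(y_n)\le\varepsilon^{-1}\big(\|s_n\|+\dots+\|s_{n+\tau-1}\|\big).$$

Average this over $n=m+l\tau$ for $0\le l<h$, and apply (8) with $t=h\tau$.

(ii) Take $h=\nu/\tau$ in (i). Since $(d_n)$ is nonincreasing,

$$d_{m+\nu}\le\kappa\min_{0\le l<h}\rho(y_{m+l\tau})\le d_m/2 .$$

Hence $d_n\le2^{-\lfloor n/\nu\rfloor}d_0$. By Fact 2.2(i), $(y_n)$ is a Cauchy sequence, and its limit $\bar c\in C$ satisfies $\|y_n-\bar c\|\le2d_n$. □

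**Corollary 4.1.** Let $\mathbb X$ be Euclidean and $\operatorname{int}K\ne\emptyset$. Suppose that some point belongs to every polyhedral constraint and to the relative interior of every other constraint. Then, under intermittent control, every sequence generated by (3) and (4) converges R-linearly to a point in $C$.

**Proof.** The assumption on the common point implies bounded linear regularity (Ref. 12, Corollary 5). Apply Theorem 4.1(ii). □

**Remark 4.1.** The case of cyclic control, fixed parameters, and a single reflection in a translate of an obtuse cone is due to Dao and Phan (Ref. 2, Corollary 5.12). In Theorem 4.1, the ball $B(z,r)$ need not meet any of the sets $C_i$.

## 5. One Reflector and Arbitrary Constraints

We now study iteration (1) with $N\ge1$. The set $K$ may lie in a hyperplane, and $C$ may be empty. Define

$$p_k:=P_Kx_k,\qquad g_k:=x_k-p_k,\qquad x_{k,0}:=R_Kx_k,\qquad x_{k,i}:=P_ix_{k,i-1},$$

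$$e_{k,i}:=x_{k,i-1}-x_{k,i},\qquad w_k:=\sum_{i=1}^Ne_{k,i}=R_Kx_k-x_{k+1},$$

where $1\le i\le N$. Monitoring a projected sequence such as $(p_k)$ is an idea familiar from the Douglas–Rachford method; see Ref. 6. Since $R_Kx_k=2p_k-x_k$,

$$2p_k=x_k+x_{k+1}+w_k, \tag{9}$$

and consequently

$$x_{k+2}-x_k=2(p_{k+1}-p_k)-(w_{k+1}-w_k). \tag{10}$$

The differences $x_{k+1}-x_k$ need not tend to zero (Ref. 1, Remark 7.1). The next two lemmas let us control the two terms on the right of (10) instead.

**Lemma 5.1.** If $(x'_k)$ is a second orbit of $T$, with corresponding vectors $e'_{k,i}$, then

$$\sum_{k\ge0}\sum_{i=1}^N\|e_{k,i}-e'_{k,i}\|^2\le\|x_0-x'_0\|^2 .$$

**Proof.** Applying Fact 2.1 to $R_K,P_1,\dots,P_N$ in turn gives

$$\|x_{k+1}-x'_{k+1}\|^2+\sum_{i}\|e_{k,i}-e'_{k,i}\|^2\le\|x_k-x_k'\|^2 .$$

Now sum over $k$. □

**Lemma 5.2.** For every $n\ge1$,

$$\sum_{k=1}^n\|p_{k+1}-p_k\|^2\le\|g_1\|^2+\sum_{1\le i<j\le N}\ \sum_{k=1}^n\langle e_{k,i},\,e_{k,j}-e_{k-1,j}\rangle. \tag{11}$$

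**Proof.** Let $k\ge1$. By (9), $p_k-x_{k+1}=g_k+w_k$ and $x_k-x_{k+1}=2g_k+w_k$. Fact 2.1, applied to $P_K$ at the points $x_{k+1}$ and $p_k$, yields

$$\|p_{k+1}-p_k\|^2+\|g_{k+1}\|^2\le\|g_k+w_k\|^2=\|g_k\|^2+\langle w_k,x_k-x_{k+1}\rangle. \tag{12}$$

For each $i$, we have $x_{k+1}=x_{k,i}-\sum_{j>i}e_{k,j}$, and likewise with $k-1$ in place of $k$. Hence

$$x_k-x_{k+1}=(x_{k-1,i}-x_{k,i})+\sum_{j>i}(e_{k,j}-e_{k-1,j}).$$

Since $x_{k-1,i}\in C_i$, Fact 2.1 gives $\langle e_{k,i},x_{k-1,i}-x_{k,i}\rangle\le0$. Taking the inner product with $e_{k,i}$ and summing over $i$, we obtain

$$\langle w_k,x_k-x_{k+1}\rangle\le\sum_{i<j}\langle e_{k,i},e_{k,j}-e_{k-1,j}\rangle .$$

Insert this into (12) and sum over $k$. □

**Theorem 5.1.** Let $K,C_1,\dots,C_N$ be arbitrary nonempty closed convex sets, and let $(x_k)$ be generated by (1).

(i) We have $x_{k+2}-x_k\to0$ and $p_{k+1}-p_k\to0$.

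(ii) If $\operatorname{Fix}T=\emptyset$, then $\|x_k\|\to\infty$.

(iii) If $\operatorname{Fix}T\ne\emptyset$, then $\|x_{k+2}-x_k\|=o(k^{-1/2})$, and there are $z\in\operatorname{Fix}T$ and $u\in\mathbb X$ such that

$$x_{2k}\rightharpoonup z+u,\qquad x_{2k+1}\rightharpoonup z-u,\qquad p_k\rightharpoonup P_Kz .$$

Moreover, $T(z\pm u)=z\mp u$ and $P_K(z\pm u)=P_Kz$.

**Proof.** Since $T$ is nonexpansive, the sequence $(\|x_{k+2}-x_k\|)$ is nonincreasing. Also,

$$Ta=b\ \text{ and }\ Tb=a\quad\Longrightarrow\quad(a+b)/2\in\operatorname{Fix}T. \tag{13}$$

Indeed, the image of the midpoint lies within distance $\|a-b\|/2$ of both $a$ and $b$, and only the midpoint has this property.

*Step 1. Assertion (i) holds.*

Put $\Delta_{k,i}:=e_{k,i}-e_{k-1,i}$. Lemma 5.1 with $x_0'=x_1$ shows that $\sum_{k\ge1}\|\Delta_{k,i}\|^2<\infty$. In particular, $(w_{k+1}-w_k)$ is square summable. For $k>m$,

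$$\|e_{k,i}\|\le\|e_{m,i}\|+\sqrt k\,\Big(\sum_{l>m}\|\Delta_{l,i}\|^2\Big)^{1/2}.$$

As $m$ is arbitrary, $\|e_{k,i}\|=o(\sqrt k)$, and so $\sum_{k=1}^n\|e_{k,i}\|^2=o(n^2)$. By the Cauchy–Schwarz inequality, the right side of (11) is $o(n)$. Using (10), we conclude that

$$n\|x_{n+2}-x_n\|^2\le\sum_{k=1}^n\|x_{k+2}-x_k\|^2=o(n).$$

Hence $x_{k+2}-x_k\to0$. Then $p_{k+1}-p_k\to0$ by (10).

*Step 2. Assertion (ii) holds.*

If $\|x_k\|\not\to\infty$, then $(x_{2k})$ or $(x_{2k+1})$ has a weak cluster point $a$. By Step 1 and Fact 2.3, $T^2a=a$. Now (13), with $b=Ta$, shows that $\operatorname{Fix}T\neq\emptyset$.

From here on, assume that $\operatorname{Fix}T\ne\emptyset$.

*Step 3. For every $\bar x\in\operatorname{Fix}T$, we have $w_k\to R_K\bar x-\bar x$. Furthermore, $\|x_{k+2}-x_k\|=o(k^{-1/2})$.*

Let $\bar e_1,\dots,\bar e_N$ be the vectors belonging to the constant orbit at $\bar x$. By Lemma 5.1, $f_{k,i}:=e_{k,i}-\bar e_i$ is square summable in $k$, which gives the first claim. Next,

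$$\sum_{k=1}^n\langle e_{k,i},\Delta_{k,j}\rangle=\langle\bar e_i,f_{n,j}-f_{0,j}\rangle+\sum_{k=1}^n\langle f_{k,i},\Delta_{k,j}\rangle$$

is bounded in $n$. By (11) and (10), $\sum_k\|x_{k+2}-x_k\|^2<\infty$. The terms of this series are nonincreasing, so they are $o(1/k)$.

*Step 4. The even and odd iterates converge weakly to points that $T$ interchanges.*

By Step 1 and Fact 2.3, $x_{2k}\rightharpoonup a$ and $x_{2k+1}\rightharpoonup b$, where $a,b\in\operatorname{Fix}T^2$. The limits $\alpha:=\lim\|x_{2k}-a\|^2$ and $\beta:=\lim\|x_{2k+1}-b\|^2$ exist by monotonicity. Expanding the square and using weak convergence, we get

$$\beta+\|b-Ta\|^2=\lim_k\|x_{2k+1}-Ta\|^2\le\alpha .$$

In the same way, $\alpha+\|a-Tb\|^2\le\beta$. Adding these inequalities gives $Ta=b$ and $Tb=a$.

*Final Step. The remaining claims in (iii) hold.*

Put $z:=(a+b)/2$ and $u:=(a-b)/2$. By (13), $z\in\operatorname{Fix}T$. By (9) and Step 3 with $\bar x=z$,

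$$2p_k\rightharpoonup2z+(R_Kz-z)=2P_Kz .$$

Apply this conclusion to the orbit $a,b,a,b,\dots$, which has the same midpoint $z$. It gives $P_Ka=P_Kb=P_Kz$. □

**Corollary 5.1.** In the setting of Theorem 5.1, let $C\ne\emptyset$. Then $\operatorname{Fix}T=C$, and the following hold.

(i) For every $x_0$, the sequence $(P_Kx_k)$ converges weakly to a point in $C$, and

$$\sum_{k\ge1}d^2(P_Kx_k,C_i)\le(N/4)\,d^2(x_0,C)\qquad(1\le i\le N).$$

(ii) The sequence $(x_k)$ converges weakly for every $x_0$ if and only if there are no $z\in K$ and $u\neq0$ with

$$u\perp K-K,\qquad z\pm u\in C_1\cap\dots\cap C_N. \tag{14}$$

Whenever $(x_k)$ converges weakly, its limit lies in $C$.

**Proof.** Clearly $C\subseteq\operatorname{Fix}T$. Comparing any orbit with the constant orbit at $P_Cx_0$ in Lemma 5.1 gives

$$\sum_{k\ge0}\sum_{j=1}^N\|e_{k,j}\|^2\le d^2(x_0,C). \tag{15}$$

On a periodic orbit, all $e_{k,j}$ therefore vanish, so that

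$$x_{k+1}=R_Kx_k\in C_1\cap\dots\cap C_N. \tag{16}$$

For a constant orbit, this shows that $\operatorname{Fix}T\subseteq C$.

(i) Weak convergence now follows from Theorem 5.1(iii). For $k\ge1$, the point $q:=(x_{k-1,i}+x_{k,i})/2$ lies in $C_i$. From $2p_k=x_k+x_{k,0}$, we obtain

$$2(p_k-q)=\sum_{j\le i}e_{k,j}-\sum_{j>i}e_{k-1,j}.$$

There are $N$ terms on the right, so

$$4d^2(p_k,C_i)\le N\Big(\sum_{j\le i}\|e_{k,j}\|^2+\sum_{j>i}\|e_{k-1,j}\|^2\Big).$$

Sum over $k$ and use (15).

(ii) Take $z$ and $u$ from Theorem 5.1(iii). Then $z\in C$ and $P_K(z\pm u)=z$, so $u\perp K-K$ by Fact 2.1. By (16), $z\pm u$ lie in every $C_i$. Thus (14) holds. If (14) forces $u=0$, then $x_k\rightharpoonup z$. In any case, $z$ is the only possible weak limit of $(x_k)$.

Conversely, if $z\in K$ and $u\ne0$ satisfy (14), then the orbit of $z+u$ alternates between $z+u$ and $z-u$. □

**Remark 5.1.** For $K=\mathbb X$, we have $p_k=x_k$, and Theorem 5.1(i) reduces to Bauschke's theorem that a composition of projectors is asymptotically regular (Ref. 13). If some $C_i$ is bounded, then so is $(x_k)$, and alternative (iii) applies. When $C=\emptyset$, the vector $u$ can be nonzero even for an obtuse cone; see Ref. 1, Remark 7.1.

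## 6. Results for Two Possibly Inconsistent Constraints

Let $N=1$. Following Ref. 1, Section 7, write $A:=C_1$ and $B:=K$, and put

$$v:=P_{\operatorname{cl}(B-A)}(0),\qquad E:=\{a\in A:d(a,B)=\|v\|\}.$$

For Euclidean $\mathbb X$ and $E\neq\emptyset$, Ref. 1, Lemma 7.2 shows that $R_Bx_k-x_{k+1}\to2v$ and that all cluster points of $((x_k+x_{k+1})/2)$ lie in $E$. Whether these averages converge is left open in Ref. 1, Remark 7.2. They do, and the first conclusion holds even when the gap is not attained.

**Theorem 6.1.** Let $A$ and $B$ be nonempty closed convex subsets of $\mathbb X$, and let $x_{k+1}=P_AR_Bx_k$.

(i) We have $R_Bx_k-x_{k+1}\to2v$ in norm.

(ii) If $E\ne\emptyset$, then $(x_k+x_{k+1})/2\rightharpoonup z$ and $P_Bx_k\rightharpoonup z+v$ for some $z\in E$.

(iii) If $E=\emptyset$, then $\|x_k\|\to\infty$.

**Proof.** (i) Recall that $w_k=R_Bx_k-x_{k+1}$. By Fact 2.1,

$$\langle w_k,a-x_{k+1}\rangle\le0\qquad(a\in A). \tag{17}$$

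For $k\ge1$, we may take $a=x_k$, and (12) gives $\|g_{k+1}\|\le\|g_k+w_k\|\le\|g_k\|$. So $(\|g_k\|)$ and $(\|g_k+w_k\|)$ converge. The sequence $(\|x_k-x_{k+1}\|)$ is nonincreasing and converges as well. By the parallelogram law,

$$\|w_k\|^2=2\|g_k\|^2+2\|g_k+w_k\|^2-\|x_k-x_{k+1}\|^2 .$$

Hence $\omega:=\lim\|w_k\|$ exists.

Let $a\in A$ and $b\in B$. Since $R_B$ is nonexpansive and fixes $b$, (17) yields

$$\|x_k-b\|^2\ge\|x_{k+1}+w_k-b\|^2\ge\|x_{k+1}-b\|^2+\|w_k\|^2-2\|w_k\|\,\|a-b\| .$$

The partial sums of $\sum_k\|w_k\|(\|w_k\|-2\|a-b\|)$ are therefore bounded above, which forces $\omega\le2\|a-b\|$. Taking the infimum over $a$ and $b$ gives $\omega\le2\|v\|$.

By (9), $w_k/2\in B-A$ for $k\ge1$. Fact 2.1, applied to $\operatorname{cl}(B-A)$, gives

$$\|w_k/2-v\|^2\le\|w_k/2\|^2-\|v\|^2 .$$

The right side tends to $\omega^2/4-\|v\|^2\le0$, which proves (i).

(ii) and (iii). By Fact 2.1, $z=P_AR_Bz$ if and only if $z\in A$ and $\langle a-z,z-P_Bz\rangle\ge0$ for all $a\in A$. This is the optimality condition for minimizing over $A$ the convex function $\tfrac12d^2(\cdot,B)$, whose gradient is $I-P_B$. Thus $\operatorname{Fix}T=E$, as shown for Euclidean space in Ref. 1, Lemma 7.1. Both assertions now follow from Theorem 5.1, together with (9) and (i). □

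## 7. Conclusions

For consistent problems, obtuseness can be replaced by the requirement that the intersection of the reflected sets lie in no closed hyperplane. Any finite number of sets may then be reflected, with weak convergence under intermittent control and, in Euclidean space, convergence under unrestricted control. For the cyclic method with one reflector, even this requirement can be dropped if the solution is read from $(P_Kx_k)$. The bounded orbits of that method, consistent or not, approach weakly a cycle of length at most two.

We have not characterized convergence for three or more nonpolyhedral reflected sets whose intersection lies in a hyperplane (Remark 3.2), and we have not treated inconsistent problems with several reflectors. Our rates are worst-case guarantees and do not compare the speed of reflections with that of projections.
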